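# Near-Optimal Valve Selection for Refrigeration Systems with Doubling Layouts and Bounded Coefficients: Truncation and Local Exchange

Claude

*Autonomous unpublished manuscript*

## Abstract

A controller for a multi-case refrigerator must decide which expansion valves to open in each sampling interval. Yang formulated this decision as a bilevel combinatorial problem and obtained a $(1-1/e)$-approximation for its inner level from submodularity. We improve this ratio to $1-\varepsilon$, for every fixed $\varepsilon>0$, when the thermal coefficients lie in fixed ranges and the layout is volume doubling. Rows, rectangular arrays and disjoint collections of them are such layouts. Under the same assumptions, we solve the outer, energy-minimizing level within a factor $1+\varepsilon$ while meeting its temperature constraint exactly. The guarantees hold for all measured states and temperature bounds. The algorithms are deterministic and use polynomially many operations and time integrals, although the exponents are large. We also prove that, unless P = NP, the ratio $1-1/e$ cannot be improved on general layouts, and square arrays admit no fully polynomial scheme.

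## 1 Introduction

Neighboring display cases in a supermarket exchange heat. One open expansion valve therefore cools several cases, and a controller that accounts for this effect can keep food cold with fewer open valves. Yang [1] expressed this idea as a bilevel problem. The inner problem selects $K$ valves to reduce a temperature penalty $J$ as much as possible. The outer problem finds the smallest $K$, and hence the smallest power consumption, for which the penalty is at most a threshold $\Delta$.

The main theorem of [1] states that the reduction in penalty is monotone and submodular. A greedy algorithm thus attains at least $1-1/e\approx63\%$ of the best reduction. This bound makes no use of the arrangement of the cases, and it does not bound the energy used by the controller.

This paper gives guarantees arbitrarily close to optimal at both levels. We assume that the thermal coefficients lie in fixed ranges, and that doubling the radius of a neighborhood multiplies its number of cases by at most a constant. For each fixed $\varepsilon>0$, we then compute in polynomial time a set of at most $(1+\varepsilon)K$ valves whose penalty is *no larger* than that of the best $K$ valves. This yields the ratio $1-\varepsilon$ for the inner problem and $1+\varepsilon$ for the outer problem, with no constraint violated. Some condition on the layout is necessary: beating $1-1/e$ is NP-hard even for identical cases with at most three neighbors each.

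Two features of the problem require new arguments. First, a valve affects every case connected to it, and distant effects cannot be discarded because the temperature excesses may be arbitrarily small. Second, one cannot compensate for such effects by opening extra valves in a region where all valves are already open. We introduce a truncated model in which each case counts only its strongest few valves. The comparison principle for heat flow gives this model a local exchange property. We then show that a small fraction of additional valves repays the entire loss from truncation.

### 1.1 Related Work

The closest result is the bound of [1], which rests on [3]. The linear approximation in [1, 2] has an a posteriori certificate that depends on the instance. Greedy covering arguments [4] apply to the outer problem but lose a logarithmic factor. For example, $\lceil K\ln(J(\emptyset)/\eta)\rceil$ greedy steps come within an additive error $\eta$ of the best penalty for $K$ valves [5]. See [6] for a recent survey of submodularity in control.

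Curvature improves on $1-1/e$ for some submodular functions [7]. Here, however, the curvature equals one whenever a useful valve becomes redundant after all the others are opened. The tight ratios for concave coverage [8] concern zero-one contributions and do not cover thermal responses.

Local search gives approximation schemes for geometric hitting set and independent set [9, 10], for several maximum coverage problems [11], and for clustering in doubling metrics [13]. Recent work beats $1-1/e$ for further geometric set systems and gives a scheme for covering volume with fat objects [14]. In these covering and clustering problems, a single selected object serves each client. Our problem adds time-dependent contributions from all open valves. We know of no earlier approximation scheme for it, even on square arrays.

We borrow several ideas. The repeated removal of a small ball, after surrounding it with guard points, follows Bhattiprolu and Har-Peled [12]. The grouping of exchanges to respect a cardinality constraint follows Chaplick et al. [11]. Searching with an auxiliary objective is known as non-oblivious local search [15]. The comparison principle is standard for monotone systems [16], and the count in Appendix E is a variant of annular decay in doubling spaces [17]. Our contributions are the exchange property for thermal responses and the lossless return from the truncated model to the original one.

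### 1.2 Outline

Section 2 presents the dynamics and assumptions. Section 3 states the optimization problems and the main theorem. Section 4 develops the algorithms, and Section 5 gives the hardness results. The proofs are in the appendices.

## 2 Interconnected Dynamics of Refrigeration Networks

### 2.1 Display Cases and Their Layout

Let $\Omega=\{1,\dots,n\}$ index the cases and their valves. We use the model of [1], with time scaled so that the sampling interval is $[0,1]$:

$$
\begin{aligned}
M_{\mathrm{food},i}\dot T_{\mathrm{food},i}&=k_{\mathrm{food}}(T_{\mathrm{air},i}-T_{\mathrm{food},i}),\\
M_{\mathrm{air},i}\dot T_{\mathrm{air},i}&=k_{\mathrm{food}}(T_{\mathrm{food},i}-T_{\mathrm{air},i})+k_{\mathrm{amb}}(T_{\mathrm{amb}}-T_{\mathrm{air},i})\\
&\quad-k_{\mathrm{evap}}(T_{\mathrm{air},i}-T_{\mathrm{evap}}u_i)+\sum_j k_{ij}(T_{\mathrm{air},j}-T_{\mathrm{air},i}).
\end{aligned}
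$$

The thermal masses $M$ and the coefficients $k_{\mathrm{food}},k_{\mathrm{amb}},k_{\mathrm{evap}}$ are positive, $k_{ij}=k_{ji}\ge0$, and $T_{\mathrm{evap}}<0$. The control $u_i\in\{0,1\}$ is constant over the interval.

Write the system as $\dot x=Ax+Bu+C$. The matrix $A$ has nonnegative off-diagonal entries and nonpositive row sums. Valve $a$ cools its own case at the rate $\beta_a=k_{\mathrm{evap}}|T_{\mathrm{evap}}|/M_{\mathrm{air},a}$. Put $\bar\beta=\max_a\beta_a$.

The *layout* is the graph in which $i$ and $j$ are neighbors if $k_{ij}>0$. Let $d$ be its graph distance, which is infinite between components, and let $\mathcal B(i,R)=\{j:d(i,j)\le R\}$.

**Assumption 1.** The following hold for constants $\Lambda\ge1$ and $D\ge2$.

- **(A1)** Every diagonal entry of $A$ is at least $-\Lambda$, neighbors satisfy $k_{ij}/M_{\mathrm{air},i}\ge1/\Lambda$, and $\beta_a\ge\bar\beta/\Lambda$ for all $a$.
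- **(A2)** $|\mathcal B(i,2R)|\le D\,|\mathcal B(i,R)|$ for all $i$ and all real $R>0$.

The cases need not be identical. An $n_1\times\dots\times n_h$ array satisfies (A2) with $D=(4h)^h$, whatever its size. Indeed, a ball of radius $2R$ lies in a box with sides $\min(n_j,2\lfloor2R\rfloor+1)$, and a ball of radius $R$ contains a box with sides $\min(n_j,\lfloor R/h\rfloor+1)$. Disjoint unions preserve (A2).

Put $\nu=\log_2D$, and call a set *$\rho$-separated* if its pairwise distances exceed $\rho$. For $0<\rho\le R$, (A2) implies that

$$
\text{a $\rho$-separated subset of $\mathcal B(i,R)$ has at most $(12R/\rho)^\nu$ elements.}\tag{2.1}
$$

To see this, note that the balls $\mathcal B(z,\rho/2)$ around its elements are disjoint and lie in $\mathcal B(i,2R)\subseteq\mathcal B(z,3R)$. Each therefore fills at least a fraction $(12R/\rho)^{-\nu}$ of $\mathcal B(i,2R)$.

By (2.1), a ball of radius $R$ is covered by at most $(12R/\rho)^\nu$ balls of radius $\rho$. Taking $\rho=1/2$ gives $|\mathcal B(i,R)|\le(24R)^\nu$ for $R\ge1$.

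### 2.2 Thermal Responses

Opening valve $a$ lowers the air temperature of case $i$ at time $t$ by

$$
g_a(i,t)=\beta_a\int_0^t(e^{At'})_{ia}\,dt'\ \ge0,
$$

where the matrix indices refer to air states. Opening a set $X$ lowers it by $g_X=\sum_{a\in X}g_a$. Responses vanish between components.

**Proposition 1.** *Assume (A1), and let $t\in[0,1]$.*

*(a) If $d(i,a)=d<\infty$ and $p\ge0$ is an integer, then*

$$
g_a(i,t)\ge\bar\beta e^{-\Lambda}\frac{(t/\Lambda)^{d+1}}{(d+1)!},
\qquad
\sum_{a':\,d(i,a')\ge p}g_{a'}(i,t)\le\bar\beta\frac{(\Lambda t)^{p+1}}{(p+1)!}.
$$

*(b) For $\delta\in(0,1/2]$, there is a number $R_*(\delta)$, depending only on $\delta$ and $\Lambda$, such that*

$$
g_{\Omega\setminus\mathcal B(i,R)}(i,t)\le2^{-R}g_a(i,t)
\quad\text{if }R\ge R_*(\delta)\text{ and }d(i,a)\le(1-\delta)R.
$$

*(c) Let $F\subseteq\Omega$ and $f=\sum_a\lambda_ag_a$, with $\lambda_a\ge0$ for $a\in F$. Suppose that $f\ge0$ throughout $[0,1]$ at each case outside $F$ that has a neighbor in $F$. Then $f\ge0$ on $F\times[0,1]$.*

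*Proof.* Appendix A. ∎

## 3 Control via Bilevel Valve Selection

### 3.1 Inner and Outer Problems

Let $b_i(t)$ be the value of $T_{\mathrm{air},i}(t)-T_i^{\max}$ when the system starts from the measured state with all valves closed. The penalty and value of a set $X$ of open valves are

$$
J_i(X)=\int_0^1\big(b_i(t)-g_X(i,t)\big)_+^2\,dt,\qquad
J=\sum_iJ_i,\qquad
\mathcal V(X)=J(\emptyset)-J(X).
$$

Each integrand is a convex nonincreasing function of the nonnegative sum $g_X$. Hence $\mathcal V$ is monotone and submodular, which is Theorem 2 of [1].

The *inner problem* maximizes $\mathcal V(X)$ subject to $|X|\le K$, where $0\le K\le n$. Denote its optimal value and penalty by $\mathcal V^{opt}(K)$ and $J^{opt}(K)$. Under the compressor rule of [1], power consumption is proportional to $|X|$. The *outer problem* is therefore

$$
K^{opt}=\min\{|X|:J(X)\le\Delta\}.
$$

### 3.2 Performance Guarantees

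The greedy algorithm needs evaluations of $J_i$. Our algorithms also evaluate this integral with $g_X$ replaced by the sum of its largest terms. We count each such evaluation, and each arithmetic operation, as one step.

**Theorem 1.** *Fix $\Lambda$, $D$ and $\varepsilon\in(0,1]$. For networks satisfying Assumption 1, with arbitrary measured states and temperature bounds, each of the following can be computed deterministically in a number of steps polynomial in $n$.*

*(i) Given $K$, a set $X$ with*

$$
|X|\le(1+\varepsilon)K,\qquad J(X)\le J^{opt}(K).
$$

*(ii) Given $K$, a set $X$ with*

$$
|X|\le K,\qquad\mathcal V(X)\ge(1-\varepsilon)\mathcal V^{opt}(K).
$$

*(iii) Given any feasible threshold $\Delta\ge J(\Omega)$, a set $X$ with*

$$
J(X)\le\Delta,\qquad|X|\le(1+\varepsilon)K^{opt}.
$$

*In (ii), the exponent of $n$ is polynomial in $1/\varepsilon$ for fixed $\Lambda$ and $D$.*

The proof, in Appendix F, combines the results of the next section.

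## 4 Approximation Algorithms

Assumption 1 is in force throughout this section, and $\gamma\in(0,1/10]$ is an accuracy parameter.

### 4.1 Truncation and the Exchange Property

For a positive integer $m$, define the truncated response

$$
G_X(i,t)=\max\{g_S(i,t):S\subseteq X,\ |S|\le m\}.
$$

It is nondecreasing in $X$ and never exceeds $g_X$. The next theorem says that the advantage of a smaller set $Y$ over $X$ can be distributed among bounded modifications of $X$.

**Theorem 2.** *There is an integer $s$, polynomial in $m$ and $1/\gamma$ for fixed $\Lambda$ and $D$, with the following property. If $(1+\gamma)|Y|+1\le(1-\gamma)|X|$, there are sets $X_1,\dots,X_p$, with $p\le n+1$, such that:*

*(a) $X\cap Y\subseteq X_l$, $|X_l\triangle X|\le s$ and $|X_l|\le|X|$ for every $l$, and $|X_l|<|X|$ for some $l$;*

*(b) at each $(i,t)$, one index $l$ satisfies $G_{X_l}\ge G_Y$, and all other indices satisfy $G_{X_l}\ge G_X$.*

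*Proof.* Appendix B. ∎

### 4.2 Local Search

Given a set $U$ of valves that must stay open and a set $I$ of cases served by them, put

$$
\hat J(X)=\sum_{i\notin I}\int_0^1\big(b_i(t)-G_X(i,t)\big)_+^2\,dt+\sum_{i\in I}J_i(U).
$$

This function is nonincreasing, and $J(X)\le\hat J(X)$ whenever $X\supseteq U$.

**Algorithm 1** (input $I,U,\bar K$, with $|U|\le\bar K\le n$).

1. Set $X\leftarrow\Omega$.
2. Repeat $n+\lceil(n+1)\ln(4n^2)\rceil$ times: replace $X$ by a minimizer of $\hat J(X')$ subject to
$$X'\supseteq U,\qquad|X'|=\max(\bar K,|X|-1),\qquad|X'\triangle X|\le s.$$
3. Return $X$.

**Proposition 2.** *If $Y\supseteq U$ and $(1+\gamma)|Y|+1\le(1-\gamma)\bar K$, then the output has $\bar K$ elements and satisfies*

$$
\hat J(X)\le\hat J(Y)+\frac{\hat J(Y)-\hat J(\Omega)}{4n}.
$$

*Proof.* Appendix C. ∎

### 4.3 Recovering the Original Penalty

A few extra valves compensate for truncation everywhere except deep inside fully open regions. Define

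$$
R^{(1)}=\max\{R_*(1/2),\,240^\nu(1+1/\gamma)\}.
$$

Choose an integer $r_0\ge R^{(1)}$, and set

$$
m=\lceil2(96r_0)^\nu\rceil+1.\tag{4.1}
$$

Note that $2^{-r_0}\le\gamma/4$.

**Proposition 3.** *For every $O\subseteq\Omega$, there is a set $Z$ with $|Z|\le\gamma|O|$ such that each case $i$ satisfies at least one of the following:*

*(a) $G_{O\cup Z}(i,\cdot)\ge g_O(i,\cdot)$;*

*(b) $\mathcal B(i,r_0)\subseteq O$ and $G_{O\cup Z}(i,\cdot)\ge g_{\mathcal B(i,r_0)}(i,\cdot)$.*

*Proof.* Appendix D. ∎

A case of type (b) may need a large neighborhood to be fully open. We identify these neighborhoods before the search. For integers $R\ge0$, let

$$
E_i(R)=J_i(\mathcal B(i,R))-J_i(\Omega).
$$

This quantity is nonincreasing in $R$ and vanishes for $R\ge n$. Given $\theta\ge0$, define

$$
R_i=\min\{R:E_i(R)\le\theta\},\qquad
I_\theta=\{i:R_i>r_0\},\qquad
U_\theta=\bigcup_{i\in I_\theta}\mathcal B(i,R_i).
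$$

**Proposition 4.** *There is a number $R^{(2)}\ge R^{(1)}$, depending only on $\gamma,\Lambda,D$, such that the following holds if $r_0\ge R^{(2)}$. Let $O\subsetneq\Omega$, and put*

$$
\tau=\max_{a\notin O}\big[J(O)-J(O\cup\{a\})\big],\qquad\theta=\gamma\tau/4.
$$

*Then $I_\theta\subseteq O$ and $|U_\theta\setminus O|\le\gamma|O|$.*

*Proof.* Appendix E. ∎

The appropriate $\theta$ is unknown, but $(I_\theta,U_\theta)$ changes only at the values $E_i(R)$. We try all of them.

**Algorithm 2** (input $K,\varepsilon$).

1. Put $\gamma=\varepsilon/10$ and $\bar K=\lfloor(1+\varepsilon)K\rfloor$.
2. If $K<1/\gamma$, return an optimal set found by enumeration. Otherwise, if $\bar K\ge n$, return $\Omega$.
3. Put $r_0=\lceil R^{(2)}\rceil$. Choose $m$ by (4.1), and then $s$ by Theorem 2.
4. For each $\theta\in\{E_i(R):i\in\Omega,\ 0\le R\le n\}$ with $|U_\theta|\le\bar K$, run Algorithm 1 on $(I_\theta,U_\theta,\bar K)$.
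5. Return the output with the smallest penalty $J$.

### 4.4 Computational Cost

Algorithm 2 performs $O(n^2)$ searches. Each has $O(n\log n)$ rounds with $n^{O(s)}$ candidates per round. These counts do not depend on the measured state or on the temperature bounds.

The inner problem needs only $r_0=\lceil R^{(1)}\rceil$, which makes $s$ polynomial in $1/\varepsilon$. For Theorem 1(i) and (iii), our estimates give an $s$ that is doubly exponential in $1/\varepsilon$. The results therefore determine which ratios are attainable in polynomial time. We do not claim that these constants are suitable for real-time use.

**Remark 1.** The estimates behind Theorem 1 are pointwise in time. The theorem remains valid if all time integrals in the penalties are replaced by one quadrature rule with nonnegative weights. The algorithms then need only the values of $b_i$ and $g_a$ at the quadrature nodes.

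## 5 Worst-Case Studies

The next result shows that (A2) cannot be dropped, or even replaced by polynomial growth. It also shows that the problems remain hard to solve exactly under Assumption 1.

**Theorem 3.** *Fix rational physical parameters common to all cases and all edges. Let the layout, a rational measured state, rational temperature bounds, and $K$ or $\Delta$ be the input. Unless P = NP, the following hold.*

*(i) On layouts of maximum degree three whose balls of radius $\rho\ge1$ have $O(\rho^2)$ cases, no polynomial-time algorithm attains the ratio $1-1/e+\varepsilon$ for the inner problem, for any fixed $\varepsilon>0$. None attains a constant ratio for the outer problem.*

*(ii) On square arrays, no polynomial-time algorithm solves the outer problem exactly, and the inner problem has no approximation scheme that is polynomial in both the input length and $1/\varepsilon$.*

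*Proof.* Appendix G. ∎

These instances satisfy (A1) with a fixed $\Lambda$. They use very small temperature excesses, so they limit guarantees that hold uniformly over all temperature bounds, as those of [1] and Theorem 1 do.

## 6 Conclusions

On volume doubling layouts with bounded coefficients, both levels of the valve selection problem have polynomial-time approximation schemes, and neither scheme relaxes its constraint. On general layouts, the greedy ratio for the inner problem is optimal unless P = NP. Reducing the exponents and treating several sampling intervals jointly remain open.

## Appendix A: Proof of Proposition 1

(a) The matrix $A_+=A+\Lambda\,\mathrm{Id}$ is nonnegative and has row sums at most $\Lambda$. Moreover,

$$
e^{At}=e^{-\Lambda t}\sum_{l\ge0}\frac{t^lA_+^l}{l!}.
$$

A shortest path gives $(A_+^d)_{ia}\ge\Lambda^{-d}$. Keeping only this term and integrating proves the lower bound.

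Each food state is adjacent only to its own air state, so $(A_+^l)_{ia'}=0$ for $l<d(i,a')$. Consequently,

$$
\sum_{a':\,d(i,a')\ge p}(e^{At})_{ia'}\le e^{-\Lambda t}\sum_{l\ge p}\frac{(\Lambda t)^l}{l!}\le\frac{(\Lambda t)^p}{p!}.
$$

Integration proves the upper bound.

(b) Put $p=\lfloor R\rfloor+1$ and $d=d(i,a)$, so that $p-d\ge\delta p$. For $0<t\le1$, the ratio of the upper bound in (a) to the lower bound is at most

$$
e^\Lambda\Lambda^{2p+1}\frac{(d+1)!}{(p+1)!}\le\frac{e^\Lambda\Lambda^{2p+1}}{\lceil\delta p\rceil!}.
$$

This is at most $2^{-p}\le2^{-R}$ for all sufficiently large $p$. At $t=0$, all responses vanish.

(c) Let $y$ collect the air and food temperature reductions in $F$ caused by the input $\lambda$. Then $y(0)=0$ and $\dot y=A_Fy+v(t)$, where $A_F$ is a principal submatrix of $A$. The forcing $v$ consists of the terms $\lambda_a\beta_a$ for $a\in F$ and positive multiples of $f$ at neighbors of $F$. Thus $v\ge0$. Since $e^{A_Ft}\ge0$, variation of constants gives $y\ge0$. ∎

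## Appendix B: Proof of Theorem 2

Fix a point $(i,t)$. Let $\mu_W$ be the $m$th largest of the numbers $g_a(i,t)$, $a\in W$, with $\mu_W=0$ if $|W|<m$. We say that $W$ *masks* $Q$ at this point if $g_a(i,t)\le\mu_W$ for every $a\in Q\setminus W$. We use two facts.

- **(M1)** If $W$ masks $Q$, then $G_{W\cup Q}=G_W$, and every superset of $W$ masks $Q$.
- **(M2)** If $Z$ masks $W$ and $W$ masks $Q$, then $Z$ masks $Q$.

The first is immediate. For the second, it suffices to show that $\mu_W\le\mu_Z$. This is trivial if $|W|<m$. Otherwise, either the $m$ strongest elements of $W$ all belong to $Z$, or one of them has response at most $\mu_Z$. Both alternatives give the inequality.

**Lemma 1.** *There is an integer $s_0$, polynomial in $m$ and $1/\gamma$, with the following property. Every nonempty $S\subseteq\Omega$ admits a nonempty $P\subseteq S$ and a set $W\subseteq\Omega\setminus P$ such that*

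$$
|P\cup W|\le s_0,\qquad|W|\le\gamma|P|/3,
$$

*and at every point, $W$ masks $P$ or masks $S\setminus P$.*

*Proof.* Put $q=\lceil6\cdot48^\nu/\gamma\rceil$ and $Q_0=(576q)^\nu$. Choose an integer $r$ such that

$$
r\ge6mQ_0/\gamma,\qquad
\Big\lfloor\frac{r^{1/\nu}}{72q}\Big\rfloor\ge\max\{4m,\,R_*(1/2),\,\log_2Q_0\}.
$$

It can be taken polynomial in $m$ and $1/\gamma$. Put $s_0=\lceil2\cdot48^\nu r\rceil$.

If every component contains fewer than $r$ elements of $S$, let $P$ be a nonempty intersection of $S$ with a component, and let $W=\emptyset$. The claim holds because responses vanish between components.

Otherwise, choose a ball $\mathcal B(c,\rho)$ of the smallest integer radius that contains at least $r$ elements of $S$. Then $\rho\ge r^{1/\nu}/24$. Every ball of radius $\rho/2$ contains fewer than $r$ elements of $S$, so

$$
|S\cap\mathcal B(c,2\rho)|\le48^\nu r.
$$

Put $w=\lfloor\rho/(3q)\rfloor$. Then $w\ge\max\{4m,R_*(1/2),\log_2Q_0\}$ and $w\ge\rho/(6q)$. The integers $\rho+1,\dots,2\rho$ contain $q$ disjoint intervals of $2w+1$ integers. For one of them, with midpoint $\sigma$, the set

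$$
W_0=\{a\in S:|d(c,a)-\sigma|\le w\}
$$

has at most $48^\nu r/q\le\gamma r/6$ elements.

Let $\Sigma=\{v:d(c,v)=\sigma\}$, and let $N_0$ be a maximal $(w/4)$-separated subset of $\Sigma$. By (2.1), $|N_0|\le Q_0$. For $1\le l<m$, obtain $N_l$ by moving each element of $N_0$ exactly $l$ steps along a shortest path to $c$. These $m$ sets lie on different spheres, so they are disjoint. Every $v\in\Sigma$ is within $w/4+m\le w/2$ of each of them. Define

$$
W=W_0\cup N_0\cup\dots\cup N_{m-1},\qquad
P=\{a\in S:d(c,a)<\sigma-w\}.
$$

The sets $P$ and $W$ are disjoint, $r\le|P|\le48^\nu r$, and $|W|\le\gamma r/3$. This proves the size bounds.

Every $a\in S\setminus W$ is farther than $w$ from $\Sigma$. Proposition 1(b) therefore gives

$$
g_{N_l}\ge2^wg_a,\qquad0\le l<m,\tag{B.1}
$$

on $\Sigma\times[0,1]$. If $a\in P$, Proposition 1(c) extends (B.1) to $F=\{i:d(c,i)>\sigma\}$. If $a\notin P$, it extends (B.1) to $F=\{i:d(c,i)<\sigma\}$.

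Wherever (B.1) holds and $g_a>0$, each $N_l$ contains an element with response at least $g_a$, because $|N_l|\le2^w$. Thus $g_a\le\mu_W$. It follows that $W$ masks $P$ when $d(c,i)\ge\sigma$, and masks $S\setminus P$ when $d(c,i)\le\sigma$. ∎

**Lemma 2.** *Every $S\subseteq\Omega$ has a partition into at most $|S|+1$ possibly empty parts $P_j$, with associated sets $Z_j\subseteq\Omega$, such that*

$$
|P_j\cup Z_j|\le s_0,\qquad\sum_j|Z_j|\le\gamma|S|.
$$

*Moreover, each point $(i,t)$ has an index $j$, called its owner, such that $Z_j$ masks $S\setminus P_j$ and $Z_l$ masks $P_l$ for all $l\ne j$.*

*Proof.* We use induction on $|S|$. If $S$ is empty, take one pair of empty sets. Otherwise, take $P,W$ from Lemma 1, and put $S'=(S\setminus P)\cup W$. Then $|S'|\le|S|-2|P|/3$. Let $(P'_j,Z'_j)$, $j\ge1$, be the pairs for $S'$, and define

$$
(P_0,Z_0)=(P,W),\qquad
P_j=P'_j\cap S,\qquad
Z_j=Z'_j\cup(P'_j\cap W).
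$$

The parts partition $S$, their number is at most $|S'|+2\le|S|+1$, and $|P_j\cup Z_j|\le s_0$. Also,

$$
\sum_j|Z_j|\le2|W|+\gamma|S'|\le\gamma|S|.
$$

Fix a point, and let $j$ be its owner for $S'$. The set $Z_j$ contains $W\cap P'_j$ and masks $S'\setminus P'_j$. Hence it masks $W$.

If $W$ masks $P$, then so does $Z_j$ by (M2), and $j$ is an owner for $S$. Otherwise $W$ masks $S\setminus P$. Then $Z_j$ masks $P_j\subseteq S\setminus P$ by (M2), and $0$ is an owner for $S$. The conditions on all other indices are inherited from $S'$. ∎

We now prove the theorem. Apply Lemma 2 to $S=X\triangle Y$, and put

$$
\kappa_j=|P_j\cap Y|-|P_j\cap X|+|Z_j|.
$$

Then $|\kappa_j|\le2s_0$ and

$$
\sum_j\kappa_j\le|Y|-|X|+\gamma(|X|+|Y|)\le-1.
$$

Append dummy entries equal to $1$ until the sum is zero. A zero-sum list of integers in $[-2s_0,2s_0]$ can be ordered so that its partial sums stay in this interval: always take an entry whose sign opposes the current sum, or any entry if that sum is zero. If the list has more than $4s_0+1$ entries, two of its first $4s_0+2$ partial sums coincide. We can then remove a zero-sum block of at most $4s_0+1$ entries and repeat.

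After deleting the dummies, we have partitioned the indices into at most $n+1$ groups $\mathcal F$, each of size at most $4s_0+1$. Every group has a nonpositive sum, and at least one has a negative sum. For each group, put

$$
P_{\mathcal F}=\bigcup_{j\in\mathcal F}P_j,\qquad
X_{\mathcal F}=(X\triangle P_{\mathcal F})\cup\bigcup_{j\in\mathcal F}Z_j.
$$

Since $|X_{\mathcal F}|\le|X|+\sum_{j\in\mathcal F}\kappa_j$, these sets satisfy (a) with $s=s_0(4s_0+1)$.

For (b), fix a point with owner $j$. If $j\notin\mathcal F$, then $X_{\mathcal F}$ masks $P_{\mathcal F}$. As $X\subseteq X_{\mathcal F}\cup P_{\mathcal F}$, (M1) gives $G_{X_{\mathcal F}}\ge G_X$. If $j\in\mathcal F$, then $X_{\mathcal F}$ masks $S\setminus P_j$. As $Y\subseteq X_{\mathcal F}\cup(S\setminus P_j)$, (M1) gives $G_{X_{\mathcal F}}\ge G_Y$. ∎

## Appendix C: Proof of Proposition 2

Theorem 2 applies to $Y$ and every iterate $X$, and its sets $X_l$ contain $U$. If a set $X_l$ is smaller than the cardinality required in a round, we pad it with elements of $X$. Padding increases neither $\hat J(X_l)$ nor $|X_l\triangle X|$.

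Put $\mathcal E(X)=\hat J(X)-\hat J(\Omega)$. This is a sum of integrals of nonnegative functions. While $|X|>\bar K$, choose $l$ with $|X_l|<|X|$. At every point, $G_{X_l}\ge\min(G_X,G_Y)$, so

$$
\mathcal E(X_l)\le\mathcal E(X)+\mathcal E(Y).
$$

After at most $n$ rounds, we therefore have $|X|=\bar K$ and $\hat J(X)-\hat J(Y)\le n\mathcal E(Y)$.

From then on, $X$ itself is a candidate, so $\hat J$ cannot increase. Applying Theorem 2(b) at each point and integrating gives

$$
\sum_l\big[\hat J(X_l)-\hat J(X)\big]\le\hat J(Y)-\hat J(X).
$$

Hence a positive gap $\hat J(X)-\hat J(Y)$ shrinks by at least the fraction $1/(n+1)$ in each round. The remaining rounds reduce it to at most $n\mathcal E(Y)/(4n^2)$. ∎

## Appendix D: Proof of Proposition 3

We thin out $O$ at successively larger scales. Put $\rho_j=2^{j+2}r_0$ and $Y_0=O$. Given $Y_j$, define

$$
\Gamma_j=\{v:|Y_j\cap\mathcal B(v,\rho_j)|\ge r_0\},\qquad
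H_j=\{a\in Y_j:d(a,\Gamma_j)\le\rho_j\},
$$

where the distance to the empty set is infinite. Let $N_j$ be a maximal $(\rho_j/4)$-separated subset of $\{v\notin Y_j:d(v,\Gamma_j)\le3\rho_j\}$. Put

$$
Y_{j+1}=(Y_j\setminus H_j)\cup N_j,\qquad Z=\bigcup_{j\ge0}N_j.
$$

Every $Y_j$ is contained in $O\cup Z$.

*Step 1: few valves are added.* Let $\Gamma'$ be a maximal $2\rho_j$-separated subset of $\Gamma_j$. The balls of radius $\rho_j$ around its elements are disjoint, and each contains at least $r_0$ elements of $H_j$. The concentric balls of radius $5\rho_j$ cover $N_j$. By (2.1),

$$
|N_j|\le240^\nu|\Gamma'|\le\frac{240^\nu|H_j|}{r_0}\le\frac{|H_j|}{1+1/\gamma}.
$$

Thus $|Y_j|-|Y_{j+1}|=|H_j|-|N_j|\ge|N_j|/\gamma$. Summing over $j$ gives $|Z|\le\gamma|O|$.

*Step 2: the sets are locally small.* By construction, every ball of radius $\rho_j$ contains fewer than $r_0$ elements of $Y_j\setminus H_j$. By (2.1), every ball of radius $\rho_{j+1}$ therefore contains at most $24^\nu r_0+96^\nu$ elements of $Y_{j+1}$. A ball of radius $\rho_0$ has at most $(96r_0)^\nu$ elements altogether. Hence

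$$
|Y_j\cap\mathcal B(v,\rho_j)|\le m-1\quad\text{for all }v,j.\tag{D.1}
$$

For $j\ge1$, we have $\rho_j/4=\rho_{j-1}/2$, and the same reasoning gives

$$
|Y_j\cap\mathcal B(v,\rho_j/4)|<r_0+24^\nu\le2r_0\le\rho_j/4.\tag{D.2}
$$

*Step 3: distant cases lose nothing.* Suppose that $d(v,\Gamma_j)\le2\rho_j+1$ and $\mathcal B(v,\rho_j/4)\not\subseteq Y_j$. By the maximality of $N_j$, some $z\in N_j$ is within $\rho_j/2$ of $v$. Proposition 1(b) gives

$$
g_z(v,\cdot)\ge g_{\Omega\setminus\mathcal B(v,\rho_j)}(v,\cdot).\tag{D.3}
$$

Now let $d(v,\Gamma_j)=2\rho_j+1$. The ball $\mathcal B(v,\rho_j/4)$ contains more than $r_0$ vertices of a shortest path to $\Gamma_j$. Since $v\notin\Gamma_j$, this ball is not contained in $Y_j$. Moreover, $d(v,H_j)>\rho_j$. Thus (D.3) gives $g_{N_j}(v,\cdot)\ge g_{H_j}(v,\cdot)$.

Apply Proposition 1(c) to $g_{N_j}-g_{H_j}$, with $F=\{i:d(i,\Gamma_j)>2\rho_j+1\}$. We obtain

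$$
g_{Y_{j+1}}(i,\cdot)\ge g_{Y_j}(i,\cdot)\quad\text{whenever }d(i,\Gamma_j)>2\rho_j.\tag{D.4}
$$

*Step 4: each case is served.* Fix $i$. Let $j$ be the first index for which $d(i,\Gamma_j)\le2\rho_j$ or $\rho_j\ge n$. By (D.4), $g_O(i,\cdot)\le g_{Y_j}(i,\cdot)$. If $\mathcal B(i,\rho_j)$ is an entire component, (a) follows from (D.1).

Otherwise $\rho_j<n$, so $d(i,\Gamma_j)\le2\rho_j$. If $\mathcal B(i,\rho_j/4)\not\subseteq Y_j$, then (D.3) provides $z\in N_j$ with

$$
g_{Y_j}(i,\cdot)\le g_{Y_j\cap\mathcal B(i,\rho_j)}(i,\cdot)+g_z(i,\cdot).
$$

Since $z\notin Y_j$, the right side is a sum over at most $m$ distinct valves of $O\cup Z$. This proves (a).

Finally, suppose that $\mathcal B(i,\rho_j/4)\subseteq Y_j$. This ball is not an entire component, so it has more than $\rho_j/4$ elements. By (D.2), $j=0$. Hence $\mathcal B(i,r_0)\subseteq O$. This ball has at most $m$ elements, which proves (b). ∎

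## Appendix E: Proof of Proposition 4

Put

$$
L=\lceil D^4/\gamma\rceil,\qquad\delta=8^{-L-1},\qquad
R^{(2)}=\max\{R^{(1)},R_*(\delta),1/\delta\}.
$$

For $a\notin O$, the monotonicity of each $J_i$ and the submodularity of $\mathcal V$ give

$$
J_i(\Omega\setminus\{a\})-J_i(\Omega)\le J(\Omega\setminus\{a\})-J(\Omega)\le\tau.
$$

Suppose that $R\ge r_0$ is an integer and that some $a\notin O$ satisfies $d(i,a)\le(1-\delta)R$. Proposition 1(b) shows that, at case $i$,

$$
g_{\mathcal B(i,R)}\ge g_\Omega-\frac\gamma4g_a=\Big(1-\frac\gamma4\Big)g_\Omega+\frac\gamma4g_{\Omega\setminus\{a\}}.
$$

The penalty is convex and nonincreasing in the response, so $E_i(R)\le\gamma\tau/4=\theta$.

For $i\in I_\theta$, we have $R_i-1\ge r_0$ and $E_i(R_i-1)>\theta$. Therefore no such $a$ exists for $R=R_i-1$. Since $R_i\ge1/\delta$, it follows that

$$
\mathcal B(i,(1-2\delta)R_i)\subseteq O\quad\text{for all }i\in I_\theta.\tag{E.1}
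$$

In particular, $I_\theta\subseteq O$.

We bound $|U_\theta\setminus O|$ by sending charges to $O$. For each $x\in U_\theta\setminus O$, choose $i\in I_\theta$ with $d(x,i)\le R_i$. By (E.1), $d(x,i)>R_i/2$. The interval $[4\delta R_i,R_i/2]$ contains at least $L$ integers that are powers of $8$. For each such power $\rho$, let $y$ be the vertex at distance $\rho$ from $x$ on a shortest path to $i$. Then

$$
\mathcal B(y,\rho/2)\subseteq\mathcal B(i,R_i-\rho/2)\subseteq O.
$$

Let $x$ spread one unit of charge uniformly over $\mathcal B(y,\rho/4)$. In total, $x$ sends at least $L$ units.

A vertex $v$ that receives charge at scale $\rho$ satisfies $\rho/4<d(v,\Omega\setminus O)\le5\rho/4$. This holds for at most one power of $8$. Every sender to $v$ lies in $\mathcal B(v,2\rho)$. As $\mathcal B(v,2\rho)\subseteq\mathcal B(y,4\rho)$, each sender contributes

$$
\frac1{|\mathcal B(y,\rho/4)|}\le\frac{D^4}{|\mathcal B(v,2\rho)|}.
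$$

Thus $v$ receives at most $D^4$ units. We conclude that $L|U_\theta\setminus O|\le D^4|O|$. ∎

## Appendix F: Proof of Theorem 1

Use $\gamma$ and $\bar K$ from Algorithm 2. If $K<1/\gamma$, enumeration proves (i) and (ii). We may therefore assume that $\gamma K\ge1$, which gives $\bar K\ge(1+9\gamma)K$. Since $\gamma\le1/10$, every $Y$ with $|Y|\le(1+2\gamma)^2K$ satisfies

$$
(1+\gamma)|Y|+1\le(1+7\gamma)K\le(1-\gamma)\bar K.\tag{F.1}
$$

**(i)** The claim is immediate if $\bar K\ge n$. Otherwise, start with an optimal set of $K$ valves and add $\lceil\gamma K\rceil$ valves greedily. Call the result $O$. Then $|O|\le(1+2\gamma)K<n$.

Define $\tau$ and $\theta$ as in Proposition 4. By submodularity, each greedy addition gained at least $\tau$, and each further addition gains at most $\tau$. Hence

$$
J(O)\le J^{opt}(K)-\gamma K\tau,\qquad J(O)-J(\Omega)\le n\tau.\tag{F.2}
$$

Take $Z$ from Proposition 3, and put $Y=O\cup Z\cup U_\theta$. Propositions 3 and 4 give $|Y|\le(1+2\gamma)^2K$. Thus (F.1) holds, and $|U_\theta|\le\bar K$. Algorithm 2 tries the pair $(I_\theta,U_\theta)$, because this pair is unchanged when $\theta$ is rounded down to the nearest value $E_i(R)$.

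Consider the contribution of case $i$ to $\hat J(Y)$ for this pair.

- If $i\in I_\theta$, it is $J_i(U_\theta)\le J_i(\Omega)+\theta$, and $i\in O$.
- If $i\notin I_\theta$ satisfies Proposition 3(a), it is at most $J_i(O)$.
- If $i\notin I_\theta$ satisfies Proposition 3(b), it is at most $J_i(\mathcal B(i,r_0))\le J_i(\Omega)+\theta$, because $R_i\le r_0$. Again $i\in O$.

As $J_i(\Omega)\le J_i(O)$, summation gives $\hat J(Y)\le J(O)+\theta|O|$. Using (F.2), $|O|\le2K$ and $\hat J(\Omega)\ge J(\Omega)$, we obtain

$$
\hat J(Y)\le J^{opt}(K)-\frac{\gamma K\tau}2\le J^{opt}(K)-\frac\tau2,
\qquad
\hat J(Y)-\hat J(\Omega)\le2n\tau.
$$

By Proposition 2, the output of this search satisfies

$$
J(X)\le\hat J(X)\le\hat J(Y)+\tau/2\le J^{opt}(K).
$$

The argument includes the case $\tau=0$. Section 4.4 bounds the number of steps.

**(ii)** Submodularity gives $\sum_{a\in X}[\mathcal V(X)-\mathcal V(X\setminus\{a\})]\le\mathcal V(X)$. Removing the valve with the smallest loss therefore retains at least the fraction $1-1/|X|$ of the value. Pruning in this way down to $K$ valves retains at least the fraction $K/|X|$. This already deduces the ratio in (ii) from (i). It also gives $\mathcal V(\Omega)\le(n/K)\mathcal V^{opt}(K)$.

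To obtain the smaller exponent, prune $\Omega$ if $\bar K\ge n$. Otherwise, run Algorithm 1 once, with $I=U=\emptyset$ and $r_0=\lceil R^{(1)}\rceil$. Now $r_0$, $m$ and $s$ are polynomial in $1/\varepsilon$.

Let $O$ be an optimal set of $K$ valves, and put $Y=O\cup Z$, with $Z$ from Proposition 3. At a case of type (b), Proposition 1(b) with $a=i$ gives $g_{\mathcal B(i,r_0)}\ge(1-\gamma)g_\Omega$. Thus $G_Y\ge(1-\gamma)g_O$ at every point. By convexity,

$$
J(\emptyset)-\hat J(Y)\ge(1-\gamma)\mathcal V^{opt}(K).
$$

Moreover, $\hat J(Y)-\hat J(\Omega)\le\mathcal V(\Omega)$. By (F.1) and Proposition 2,

$$
\mathcal V(X)\ge\Big(1-\gamma-\frac1{4K}\Big)\mathcal V^{opt}(K)\ge(1-2\gamma)\mathcal V^{opt}(K).
$$

After pruning, the ratio is at least $(1-2\gamma)/(1+\varepsilon)\ge1-2\varepsilon$. Running this procedure with $\varepsilon/2$ proves (ii).

**(iii)** Run Algorithm 2 for $K=0,1,\dots,n$, and stop at the first output with $J(X)\le\Delta$. By (i), this occurs for some $K\le K^{opt}$. Hence $|X|\le(1+\varepsilon)K^{opt}$. ∎

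## Appendix G: Proof of Theorem 3

We use three published results. Unless P = NP, no polynomial-time algorithm achieves:

- the ratio $1-1/e+\varepsilon$ for covering the most elements with $K$ given sets [18];
- a constant ratio for minimum set cover [19];
- a fixed ratio below $2$ for minimizing the radius of $K$ balls in the $\ell_\infty$ plane that cover given points [20].

**Encoding distances.** Consider a layout of maximum degree at most four, with at most $q$ designated *terminals*. Condition (A1) holds with a fixed integer $\Lambda$. Start from the closed-valve equilibrium, in which every temperature equals $T^{eq}=k_{\mathrm{amb}}T_{\mathrm{amb}}/(k_{\mathrm{amb}}+k_{\mathrm{evap}})$.

Put $\zeta=1/(8q)$ and $c_0=8\cdot3^\Lambda\Lambda^2$. Choose a polynomially bounded multiple $R$ of four with $R\ge(2c_0q)^8$, and define

$$
\xi=\bar\beta\,3^{-\Lambda}\frac{(\zeta/\Lambda)^{R+1}}{(R+1)!},\qquad\Delta=\xi^2/2.
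$$

These rational numbers have polynomial length. Set $T_i^{\max}=T^{eq}-\xi$ at terminals and $T_i^{\max}=T^{eq}$ elsewhere. Then $b_i=\xi$ at terminals, and the other cases have no penalty.

If a terminal satisfies $d(i,X)\le R$, Proposition 1(a) gives $g_X(i,t)\ge\xi$ for $t\ge\zeta$. If $d(i,X)\ge5R/4$, it gives

$$
g_X(i,t)/\xi\le(c_0q)^{2R}R^{-R/4}\le4^{-R}\le\zeta
$$

for all $t$. Hence $J_i(X)\le\zeta\xi^2$ in the first situation, and $J_i(X)\ge(1-2\zeta)\xi^2$ in the second. Counting only terminals, we obtain

$$
\#\{i:d(i,X)\le R\}-\tfrac18\ \le\ \mathcal V(X)/\xi^2\ \le\ \#\{i:d(i,X)<5R/4\}+\tfrac14.\tag{G.1}
$$

In addition, $J(X)\le\xi^2/8$ if all terminals are within distance $R$ of $X$. Conversely, $J(X)\le\Delta$ implies that all terminals are at distance less than $5R/4$ from $X$.

**(i)** Take $p$ nonempty sets whose union has $q$ elements. Require also that $R\ge\max\{pq,10(p+q)\}$, and put $\ell=R-p-q$.

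Represent each set by a path with $q$ vertices and each element by a path with $p$ vertices. Call these paths *spines*. If element $u$ belongs to set $S_j$, connect vertex $u$ of the spine of $S_j$ to vertex $j$ of the spine of $u$ by a new path of length $\ell$, called a *link*. The first vertex of each element spine is a terminal.

The maximum degree is at most three. A ball of radius $\rho<\ell/2$ meets at most one spine and $O(\rho)$ links, so it has $O(\rho^2)$ vertices. The entire graph has $O(pq\ell)=O(\ell^2)$ vertices, which gives the same bound for larger radii.

A valve on the spine of $S_j$ is within distance $R$ of all terminals of $S_j$. Conversely, every vertex lies on some link or on a spine at one of its ends. If that link belongs to $S_j$, reaching a terminal outside $S_j$ requires crossing at least two full links, and $2\ell>5R/4$. The terminals at distance less than $5R/4$ from any one valve therefore lie in a single set, which can be read off from the graph.

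By (G.1), an inner algorithm with ratio $\alpha\le1$ yields $K$ sets covering at least $\alpha\,\mathrm{OPT}-3/8$ elements, where $\mathrm{OPT}$ is the maximum coverage. Duplicating every element a constant number of times makes the additive term negligible. Likewise, every set cover gives a feasible valve set of the same size, and every feasible valve set gives a cover of no larger size. The first two cited results prove (i).

**(ii)** The map $(x,y)\mapsto(x+y,x-y)/2$ turns $\ell_\infty$ distance into $\ell_1$ distance. The optimal covering radius for $q$ points is half of a difference of their original coordinates, so there are only $O(q^2)$ candidates. Radius zero is easily recognized.

For each positive candidate, scale the instance so that the candidate equals $R-2$. Along each axis, shorten to $4R$ every longer gap between consecutive coordinates. This does not change which subsets fit in a ball of a given radius below $2R$. Round the points to the nearest vertices of a square array of side $O(qR)$, and make these vertices terminals. Rounding moves each point by at most one.

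If $K$ balls of radius $R-2$ cover the points, their centers can be taken inside the array and rounded. The resulting valves are within distance $R$ of all terminals, so $J^{opt}(K)\le\xi^2/8$. An exact outer algorithm then finds $X$ with $|X|\le K$ and $J(X)\le\Delta$. So does an inner algorithm with ratio $1-1/(4q)$, because $\mathcal V^{opt}(K)\le q\xi^2$ gives

$$
J(X)\le\xi^2/8+\xi^2/4<\Delta.
$$

Such a set $X$ covers the points with radius at most $5R/4+1\le\frac32(R-2)$. Undo the transformations and keep the best cover over all candidates. This is a polynomial-time $3/2$-approximation, which contradicts the third cited result unless P = NP. ∎
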